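\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\KT}{\mathbf{KT}}
\newcommand{\VB}{\mathrm{VB}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\penML}{\pen_{\mathrm{ML}}}

\begin{document}
\title{The worst-case sparsity threshold for variational model selection in multi-layer stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The penalized Krichevsky--Trofimov (KT) estimator of the number of communities in a multi-layer stochastic block model is computed in practice through a mean-field bound. We study the estimator obtained when this bound is maximized globally, for a fixed model whose degree scale $d=o(n)$ tends to infinity. Write $dI=\alpha\log n$, where $I$ is the Chernoff--Hellinger separation of the communities (the Hellinger separation if some connection probability is zero). For one layer with positive probabilities, $\alpha=1$ is the exact recovery threshold. If $\alpha>1/2$, the estimator is consistent in probability with the usual logarithmic penalty. If $0<\alpha<1/2$, the smallest penalty that works for all models has order $n^{1-2\alpha+o(1)}$. The lower bound comes from strongly assortative planted partitions with at least three communities, on which the exact KT estimator is consistent. Allowing dependence within blocks of $r$ nodes only moves the threshold: for three or more identical disconnected communities, it lies at mean degree $(\log n)/(r+1)$. Finally, the mean-field estimator overestimates for $d\le c\log n$, for some $c>0$, in every model with positive probabilities, equal expected degrees and a layer of rank at least two.
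\end{abstract}

\section{Introduction}

Fitting a stochastic block model (SBM) \cite{HLL} to a network requires a choice of its order, the number of communities. One way to choose is to compare the code lengths given by Krichevsky--Trofimov (KT) mixtures \cite{KT}. Cerqueira and Leonardi \cite{CL} introduced this estimator for one graph, with a penalty of order $k^3\log n$ and no upper bound on the order $k$. Arts \cite{Arts} extended it to multi-layer and dynamic models with degrees $\Omega(\log n)$, and pointed to two possible improvements: sparser graphs and a smaller penalty. For one graph, Cerqueira, Leonardi and Matias \cite{CLM} have since proved that maximum likelihood with a penalty of order $k^3\log n$ is strongly consistent whenever the degree diverges. They also replace a convexity claim in the earlier non-underestimation proofs. We do not use that claim.

These theorems concern a sum over $k^n$ labelings. The experiments in \cite{Arts} replace it by a variational Bayes lower bound, as in the criterion ILvb of \cite{LBA}. One of the procedures tested in \cite{CLM} uses the frequentist version of the bound \cite{DPR}. We ask how far the two improvements can go once this substitution is made.

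At a known order, variational parameter estimates are consistent in dense graphs \cite{CDP} and equivalent to maximum likelihood when the degree grows faster than $\log n$ \cite{BCCZ}. Mean-field iterations also attain the optimal misclassification rate in planted partitions \cite{ZZ}. For an unknown order, the closest result is due to Wang and Bickel \cite{WB}. Their variational criterion has a penalty of order $n\log n$, and is analysed for degrees growing faster than $\log n$. General positive results on variational model selection appear in \cite{ZY}, and \cite{PR} shows that criteria based on a single labeling can miss detectable structure at bounded degree.

We find that the worst-case limit is half of the exact recovery threshold. Above it, the penalty of \cite{Arts} gives a consistent variational estimator. Below it, that penalty can be too \emph{small} by a power of $n$, and we determine the worst-case power. So a logarithmic degree, which the exact estimator does not need, is necessary for the variational one to be consistent in all models. It remains necessary if the variational distribution keeps arbitrary dependence inside blocks of bounded size.

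The constant $1/2$ has a simple explanation. At a fraction $\alpha$ of the exact recovery threshold, about $n^{1-\alpha}$ nodes have an uncertain label. A product distribution describes them well, except when two of them are adjacent, which happens about $n^{1-2\alpha}$ times. Our examples show that one spurious community can recover a constant fraction of this loss.

Section \ref{sec:model} defines the model. Section \ref{sec:est} defines the estimator and states the theorems. Section \ref{sec:key} derives them from intermediate results, which are proved in the Appendix.

\section{Definition of the multi-layer model}\label{sec:model}

Let $\Theta_k$ be the set of pairs $\theta$ made of a probability vector on $[k]=\{1,\dots,k\}$ and $T$ symmetric matrices $P^t\in[0,1]^{k\times k}$. Under $\PP_\theta$, labels $Z_1,\dots,Z_n$ are drawn independently from that vector. Given the labels, the variables $A^t_{ij}=A^t_{ji}$, for $i<j$ and $t\le T$, are independent Bernoulli with means $P^t_{Z_iZ_j}$. Only $A$ is observed. Edges, components and the degrees $d_i$ refer to the multigraph $\bar A=\sum_tA^t$.

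The true law $\PP_0$ has parameter $\theta_0=(\pi,\rho S)\in\Theta_{k_0}$, where $\rho=\rho_n$. We put $d=n\rho$. The following holds throughout.

\begin{ass}
The quantities $T$, $k_0\ge2$, $\pi$ and $S$ are fixed, and all $\pi_a>0$. For $a\ne b$, rows $a$ and $b$ of $S^t$ differ for some $t$. Moreover $\rho\to0$ and $d\to\infty$.
\end{ass}

For $0<s<1$ let
\[
I_s(a,b)=\sum_{t,b'}\pi_{b'}\big[(1-s)S^t_{ab'}+sS^t_{bb'}-(S^t_{ab'})^{1-s}(S^t_{bb'})^s\big],
\qquad H=\min_{a\ne b}I_{1/2}(a,b)>0 .
\]
Set $I=\min_{a\neq b}\max_sI_s(a,b)$ if all entries of $S$ are positive, and $I=H$ otherwise. For $T=1$ and positive $S$, the exact recovery threshold is $dI=\log n$ \cite{AS}.

The model has \emph{equal degrees} if $\sum_{t,b}\pi_bS^t_{ab}$ does not depend on $a$. We then rescale $\rho$ so that this sum is $1$. The main example is the \emph{planted partition} with ratio $\tau\ge0$, $\tau\neq1$, in which $\pi$ is uniform and
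\begin{equation}\label{eq:pp}
S^t_{aa}=\frac{k_0}{T(1+(k_0-1)\tau)},\qquad S^t_{ab}=\tau S^t_{aa}\quad(a\ne b),\qquad\text{so that}\qquad I=\frac{(1-\sqrt\tau)^2}{1+(k_0-1)\tau}.
\end{equation}

We write w.h.p.\ for ``with probability tending to one''. The constants $c,C>0$ do not depend on $n$ and may change between lines.

\section{The variational Krichevsky--Trofimov estimator}\label{sec:est}

\subsection{Definition of the estimator}

Let $\nu_k$ be the prior on $\Theta_k$ with Dirichlet$(\frac12,\dots,\frac12)$ proportions and independent Beta$(\frac12,\frac12)$ connection probabilities. Let $\KT_k=\int\PP_\theta(A)\,\nu_k(d\theta)$. The estimator of \cite{Arts} maximizes $\log\KT_k-\penML(k,n)$ over $k\le n$, where, for some $\epsilon>0$,
\[
\penML(k,n)=\sum_{i=1}^{k-1}(\Lambda_i+1+\epsilon)\log n,\qquad \Lambda_i=\frac{Ti(i+1)+i-1}2 .
\]
For a law $q$ on $[k]^n$, with marginals $q_{ia}=q(z_i=a)$, put
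\[
J(q,\theta)=\sum_zq(z)\log\frac{\PP_\theta(z,A)}{q(z)}=\log\PP_\theta(A)-\KL\big(q\,\|\,\PP_\theta(\cdot\mid A)\big).
\]
Fix $r\ge1$. Let $\mathcal Q_r$ be the set of laws that factorize over some partition of the nodes into blocks of size at most $r$. The partition is optimized too, so it may depend on the data.

\begin{definition}
For a penalty $\pen$, the variational KT estimator is any
\[
\hat k_r\in\operatorname*{arg\,max}_{1\le k\le n}\{\VB_k-\pen(k,n)\},\qquad
\VB_k=\sup_{q\in\mathcal Q_r}\log\int e^{J(q,\theta)}\nu_k(d\theta).
\]
\end{definition}

By the Gibbs variational principle, $\VB_k$ is the supremum of $\int J(q,\theta)\nu(d\theta)-\KL(\nu\|\nu_k)$ over $q$ and over laws $\nu$ on $\Theta_k$. For $r=1$ this is the mean-field objective of variational Bayes EM. With $T=1$ and no penalty it is ILvb \cite{LBA}.

\subsection{The threshold theorems}

\begin{theorem}[Consistency]\label{th:up}
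Let $r\geq1$ and suppose that $dI\ge\alpha\log n$ for some $\alpha>0$.
\begin{enumerate}
\item If $\alpha>1/2$, then $\hat k_r=k_0$ w.h.p.\ with the penalty $\penML$.
\item If $\alpha\le1/2$, then $\hat k_r=k_0$ w.h.p.\ with the penalty $\penML(k,n)+kn^\gamma$, for any $\gamma\in(1-2\alpha,1]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Planted partitions]\label{th:pp}
For each $k_0\ge3$ there is $\tau_0>0$ such that the following holds in model \eqref{eq:pp}, for all $T,r\ge1$ and $\beta>0$.
\begin{enumerate}
\item Let $0\le\tau<\tau_0$, $\beta<1/(r+1)$ and $d\le\beta\log n$. Then $\hat k_r>k_0$ w.h.p.\ for every nonnegative penalty with $\pen(k_0+1,n)=O(n^{1-(r+1)\beta})$.
\item Let $\tau=0$ and $d\ge\beta\log n$. If $\beta>1/(r+1)$, then $\hat k_r=k_0$ w.h.p.\ with $\penML$. Otherwise the same holds with $\penML(k,n)+kn^\gamma$, for any $\gamma\in(1-(r+1)\beta,1]$.
\end{enumerate}
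\end{theorem}

In \eqref{eq:pp}, $I\to1$ as $\tau\to0$. Taking $r=1$, $\beta=\alpha/I$ and a small $\tau>0$ shows that both the threshold and the exponent in Theorem \ref{th:up} are optimal for the mean-field estimator.

\begin{corollary}
Let $T\ge1$, $k_0\ge3$, $0<\alpha<1/2$ and $\gamma<1-2\alpha$. There is a model with positive $S$ and $dI=\alpha\log n$ in which $\hat k_1>k_0$ w.h.p.\ for every nonnegative penalty with $\pen(k_0+1,n)=O(n^\gamma)$.
\end{corollary}

The failure below logarithmic degree requires neither strong assortativity nor three communities.

\begin{theorem}[Equal degrees]\label{th:eq}
Suppose that $S$ is positive, that the model has equal degrees, and that some $S^t$ has rank at least two. There are $c,C>0$ with $cC\le1/2$ such that, if $d\le c\log n$, then $\hat k_1>k_0$ w.h.p.\ for every nonnegative penalty with $\pen(k_0+1,n)\le ne^{-Cd}$.
\end{theorem}

\begin{remark}
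The rank condition is automatic for $T=1$, and for every planted partition with $\tau>0$. When $d=o(\log n)$, Theorem \ref{th:eq} rules out all nonnegative penalties of order $n^{\gamma}$ with $\gamma<1$. All our negative results cover $\penML$ and ILvb. Their proofs apply unchanged to the frequentist bound $F_k$ defined below.
\end{remark}

\begin{remark}
Our results concern the global maximum of the bound and convergence in probability. We do not determine the threshold of an individual model with positive $S$, and we give no lower bound for unequal degrees. We do not treat the dynamic model, for which \cite{Arts} has no variational implementation.
\end{remark}

\section{Key results and structure of the proofs}\label{sec:key}

\subsection{Uniform bounds for the variational criterion}

Let $F_k$ be the maximum of $J$ on $\mathcal Q_r\times\Theta_k$. It is attained by upper semicontinuity, and it is nondecreasing in $k$ and in $r$. The first lemma is the usual KT inequality \cite{CL,Arts}, for fractional counts.

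\begin{lemma}\label{lem:kt}
For each $k$ there is $C_k$ such that
$F_k-\Lambda_k\log n-C_k\le\VB_k\le\min\{F_k,\log\KT_k\}$ and
$\sup_{\theta\in\Theta_k}\log\PP_\theta(A)\le\log\KT_k+\Lambda_k\log n+C_k$.
\end{lemma}

\begin{lemma}\label{lem:loc}
Fix $K>0$. There are $c,C>0$ such that w.h.p.\ the following holds.
\begin{enumerate}
\item For $k<k_0$, $F_k\le\log\PP_0(Z,A)-cnd$.
\item For every $(q,\theta)\in\mathcal Q_r\times\Theta_{k_0}$ with $J(q,\theta)\ge\log\PP_0(Z,A)-Kn$, there is a permutation $\sigma$ with
\[
\sum_i(1-q_{i\sigma(Z_i)})\le Cn/d,\qquad \max_{t,a,b}|P^t_{\sigma(a)\sigma(b)}/\rho-S^t_{ab}|\le Cd^{-1/2}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix \ref{app:tech}.

\subsection{Consistency above the threshold}

Put $\Gap_r=\log\PP_0(A)-F_{k_0}$. The next lemma uses the change of measure of \cite{GB,CL,Arts}.

\begin{lemma}\label{lem:crit}
Let $0\le\omega_n\le n$. If $\Gap_r\le\omega_n+\frac14\log n$ w.h.p., then $\hat k_r=k_0$ w.h.p.\ with the penalty $\penML(k,n)+k\omega_n$.
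\end{lemma}

\begin{proof}
We have $\EE[\KT_k/\PP_0(A)]\le1$. By Markov's inequality and a union bound, w.h.p.\ $\log\KT_k\le\log\PP_0(A)+\frac12(k-k_0)\log n$ for all $k>k_0$. Lemma \ref{lem:kt} then gives
\[
\VB_k-\VB_{k_0}\le\big(\Lambda_{k_0}+\tfrac12(k-k_0)+\tfrac14\big)\log n+\omega_n+C_{k_0}.
\]
The penalties differ by at least $(\Lambda_{k_0}+k-k_0)\log n+\omega_n$, which is larger for large $n$.

For $k<k_0$, use $F_{k_0}\ge\log\PP_0(Z,A)$ and Lemmas \ref{lem:kt} and \ref{lem:loc}. They give $\VB_{k_0}-\VB_k\ge cnd-O(\log n)$, while the penalties differ by $O(n)$.
\end{proof}

\begin{remark}
The same proof shows that the exact KT estimator with $\penML$ is consistent in probability whenever $d\to\infty$. Use the last inequality of Lemma \ref{lem:kt} at $k_0$, and $\log\KT_k\le F_k+n\log k$ for $k<k_0$. The failures above are therefore caused by the variational approximation.
\end{remark}

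\begin{prop}\label{prop:gap}
For each $\delta\in(0,1)$, w.h.p.\ $\Gap_r\le\log\log n+Cne^{-2(1-\delta)dI}\log n$.
\end{prop}

\begin{prop}\label{prop:gap0}
In model \eqref{eq:pp} with $\tau=0$, for each $\delta\in(0,1)$, w.h.p.\ $\Gap_r\le C+ne^{-(1-\delta)(r+1)d}$.
\end{prop}

These are proved in Appendix \ref{app:up}. With $\delta$ small and $\omega_n=0$ or $n^\gamma$, Lemma \ref{lem:crit} gives Theorem \ref{th:up} and the second part of Theorem \ref{th:pp}.

\subsection{Overestimation below the threshold}

We take a maximizer with $k_0$ communities and improve it by adding one more. In the first construction, the new community is a subcritical random graph that absorbs the isolated trees with $r+1$ nodes.

\begin{prop}\label{prop:tree}
For $k_0\ge3$ there is $\tau_0>0$ such that, in model \eqref{eq:pp} with $\tau<\tau_0$, $d\le\beta\log n$ and $\beta<1/(r+1)$, w.h.p.\ $F_{k_0+1}-F_{k_0}\ge cnd^re^{-(r+1)d}$.
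\end{prop}

The second construction is indirect. If no small new community helps, the fitted labels of the nodes of degree one must satisfy an identity, and this identity contradicts the mean-field equations.

\begin{prop}\label{prop:leaf}
Let $r=1$ and let the model be as in Theorem \ref{th:eq}. There are $c,C'>0$ such that, if $d\le c\log n$, then w.h.p.\ $F_{k_0+1}-F_{k_0}\ge ne^{-C'd}$.
\end{prop}

These are proved in Appendix \ref{app:low}. By Lemma \ref{lem:kt}, $\VB_{k_0+1}-\VB_k\ge F_{k_0+1}-F_{k_0}-O(\log n)$ for every $k\le k_0$. The first part of Theorem \ref{th:pp} follows. So does Theorem \ref{th:eq}, with $C=C'+1$ and a smaller $c$.

\appendices

\section{Proofs of the uniform bounds}\label{app:tech}

\subsection{Proof of Lemma \ref{lem:kt}}

The upper bounds on $\VB_k$ follow from $J\le F_k$ and $J\le\log\PP_\theta(A)$. For real $x_1,\dots,x_m\ge0$ with sum $N$, Stirling's formula gives
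\[
\int\prod_ap_a^{x_a}\,\mathrm{Dir}_{1/2}(dp)=\frac{\Gamma(m/2)\prod_a\Gamma(x_a+1/2)}{\Gamma(1/2)^m\,\Gamma(N+m/2)}\ge c_m(N+1)^{-(m-1)/2}\max_p\prod_ap_a^{x_a}.
\]
As a function of $\theta$, $e^{J(q,\theta)}$ is proportional to a product of such monomials. One has $m=k$ and $N=n$, and the other $Tk(k+1)/2$ have $m=2$ and $N<n^2$. Hence $\int e^{J}d\nu_k\ge e^{-C_k}n^{-\Lambda_k}\max_\theta e^{J}$. Maximizing over $q$ gives the lower bound on $\VB_k$. Summing over all point masses $q$ gives the last claim. \qed

\subsection{Proof of Lemma \ref{lem:loc}}

For $p,p'\in[0,1]$ and $0<s<1$, the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:aff}
p^{1-s}p'^s+(1-p)^{1-s}(1-p')^s\le\exp\big\{-[(1-s)p+sp'-p^{1-s}p'^s]\big\}.
\end{equation}
Fix $k\le k_0$ and let $h(z,P)=\sum_t\sum_{i<j}\big((P^t_{z_iz_j})^{1/2}-(\rho S^t_{Z_iZ_j})^{1/2}\big)^2$. Given $Z$, the square root of $\PP_\theta(A\mid z)/\PP_0(A\mid Z)$ has mean at most $e^{-h/2}$. Apply Markov's inequality and a union bound over all $z$ and all $P$ with entries in $(2n^2)^{-1}\mathbb Z$. This gives, w.h.p.,
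\begin{equation}\label{eq:unif}
\log\PP_\theta(A\mid z)\le\log\PP_0(A\mid Z)+Cn-h(z,P).
\end{equation}
The bound extends to all $P$. Indeed, rounding each entry towards $1/2$ lowers the left side by at most a constant and changes $h$ by $O(n)$.

Let $Q_{ab}=n^{-1}\sum_{i:Z_i=b}q_{ia}$. We have $J(q,\theta)\le\sum_z q(z)\log\PP_\theta(A\mid z)$, and only $O(n)$ pairs of nodes share a block. Averaging \eqref{eq:unif} over $q$ gives
\[
J(q,\theta)\le\log\PP_0(Z,A)+Cn-\frac{nd}2\Psi,\qquad
\Psi=\sum_{t,a,b,a',b'}Q_{ab}Q_{a'b'}\Big(\sqrt{P^t_{aa'}/\rho}-\sqrt{S^t_{bb'}}\Big)^2 .
\]
W.h.p.\ every true community $b$ has at least $n\pi_b/2$ nodes, so we can choose $\sigma(b)$ with $Q_{\sigma(b)b}\ge\pi_b/(2k)$. For $b_1\ne b_2$, choose $t,b'$ with $S^t_{b_1b'}\ne S^t_{b_2b'}$. The two corresponding terms with $a'=\sigma(b')$ show that $\min\{Q_{ab_1},Q_{ab_2}\}\le C\Psi$ for all $a$. So $\sigma$ is injective when $\Psi$ is below a positive constant, which proves the first claim.

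In the second claim $\Psi=O(1/d)$. Thus $\sigma$ is a permutation and $Q_{\sigma(b_1)b_2}=O(1/d)$ for $b_1\ne b_2$. The terms with $a=\sigma(b)$ and $a'=\sigma(b')$ give the bound on $P$. \qed

\section{Proofs of the bounds on the variational gap}\label{app:up}

\subsection{Proof of Proposition \ref{prop:gap}}

It suffices to take $r=1$. Let $\Pi=\PP_0(\cdot\mid A)$ and $\kappa=e^{-(1-\delta)dI}$. For $z\in[k_0]^n$ put
\[
D(z)=\{i:z_i\ne Z_i\},\qquad R(z)=\PP_0(z,A)/\PP_0(Z,A).
\]
Let $D_2(z)$ be the set of nodes of $D(z)$ with a neighbour in $D(z)$. Let $z^V$ agree with $z$ on $V$ and with $Z$ elsewhere. Write $R_i(b)$ for the value of $R$ when only the label of $i$ is set to $b$, and put $W_i=\sum_bR_i(b)\geq1$. We show that both $\log\PP_0(A)$ and $F_{k_0}$ can be compared with $\log\PP_0(Z,A)+\sum_i\log W_i$.

If $D(z)=V\sqcup V'$ and no edge joins $V$ to $V'$, comparing the factors of each pair of nodes gives
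\begin{equation}\label{eq:fact}
R(z)=R(z^V)R(z^{V'})e^{O(\rho|V||V'|)}.
\end{equation}
For positive $S$, edges between $V$ and $V'$ are allowed, at the price of a bounded factor for each.

\emph{Step 1: label switching.} Labelings with $R(z)<(2k_0)^{-n}$ have posterior mass at most $2^{-n}$. Apply Lemma \ref{lem:loc} to $\theta_0$ and the point mass at any other $z$. For large $n$, $z$ differs from $\sigma(Z)$ at no more than $Cn/d$ nodes, for a permutation $\sigma$ that preserves $S$. A posterior sample has the same law as $Z$, so its label frequencies tend to $\pi$. Outside a set of posterior mass $o_P(1)$, $\sigma$ therefore preserves $\pi$ as well, and so preserves $\Pi$. It follows that $\mathcal N=\{z:|D(z)|\le Cn/d\}$ satisfies $\Pi(\mathcal N)\ge(1-o_P(1))/k_0!$.

From now on we condition on a labeling $Z$ whose frequencies are within $n^{-1/3}$ of $\pi$.

\emph{Step 2: components of $D(z)$.} Let $D(y)=V$ and $|V|=m\le Cn/d$. Let $\Pi_y$ be the posterior mass of the $z\in\mathcal N$ such that $z^V=y$ and $V$ is a component of the graph induced on $D(z)$. The map $z\mapsto z^{D(z)\setminus V}$ is injective on this set. By \eqref{eq:fact},
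\[
\Pi_y\le\min\{1,C^mR(y)\}\,\mathbf 1\{V\text{ connected}\}\le C^m\sqrt{R(y)}\,\mathbf 1\{V\text{ connected}\}.
\]
To bound the mean, sum over the $m^{m-2}$ spanning trees of $V$ and the layers of their edges. Each tree edge contributes at most $C\rho$, and the other factors inside $V$ contribute at most $1$. By \eqref{eq:aff}, the pairs leaving $V$ contribute at most $e^{-(1-o(1))mdH}$. Uniformly in $m$, we obtain
\begin{equation}\label{eq:comp}
\sum_{y:|D(y)|=m}\EE\,\Pi_y\le n(Cd)^me^{-(1-o(1))mdH}=ne^{-(1-o(1))mdH}.
\end{equation}

Let $A_V$ denote the edges inside $V$. For fixed $m$,
\begin{equation}\label{eq:mom}
\EE\Big[\prod_{i\in V}\min\{1,R_i(y_i)\}\,\Big|\,A_V\Big]\le e^{-(1-o(1))mdI}.
\end{equation}
Indeed, bound the $i$-th factor by $R_i(y_i)^s$, where $s$ maximizes $I_s(Z_i,y_i)$, or $s=1/2$ if $S$ has a zero entry. The contribution of $A_V$ is bounded. The other factors are independent, and \eqref{eq:aff} applies to each.

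If $S$ is positive and $m$ is fixed, we may restore the true labels only at the nodes $i\in V$ with $R_i(y_i)<1$. Boundedly many edges join them to the rest of $D(z)$, so $\Pi_y\le C\prod_{i\in V}\min\{1,R_i(y_i)\}$. Since $V$ is connected with probability $O(\rho^{m-1})$, \eqref{eq:mom} shows that \eqref{eq:comp} holds with $I$ in place of $H$. Use this for $m\le2I/H$ and use \eqref{eq:comp} for larger $m$. In all cases,
\[
\EE\sum_{z\in\mathcal N}\Pi(z)|D(z)|\le ne^{-(1-o(1))dI},\qquad
\EE\sum_{z\in\mathcal N}\Pi(z)|D_2(z)|\le ne^{-(2-o(1))dI}.
\]
By Markov's inequality, the set $\{z:|D(z)|\le n\kappa/d,\ |D_2(z)|\le n\kappa^2\}$ w.h.p.\ has posterior mass at least $1/(2k_0!)$.

\emph{Step 3: the likelihood.} For $z$ in this set, split off the nodes of $D(z)\setminus D_2(z)$ one at a time with \eqref{eq:fact}. The total error in the exponent is $O(\rho|D(z)|^2)=O(n\kappa^2)$. Hence
\[
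\frac{\PP_0(A)}{\PP_0(Z,A)}=\sum_zR(z)\le2k_0!\,e^{Cn\kappa^2}\prod_iW_i\sum_{y:|D(y)|\le n\kappa^2}R(y).
\]
As $\EE R(y)\le C^{|D(y)|}$, the last sum has mean at most $(1+Cn)^{n\kappa^2}$. Thus w.h.p.
\begin{equation}\label{eq:likup}
\log\PP_0(A)\le\log\PP_0(Z,A)+\sum_i\log W_i+Cn\kappa^2\log n+\tfrac12\log\log n .
\end{equation}

\emph{Step 4: a product law.} Take $q_{ib}=R_i(b)/W_i$, and let $u_i=1-q_{iZ_i}\le\sum_{b\ne Z_i}\min\{1,R_i(b)\}$. Let $\theta'$ be $\theta_0$ with its zero connection probabilities raised to $n^{-2}$. Then $\PP_{\theta'}(Z,A)\ge c\,\PP_0(Z,A)$, and the ratios computed under $\theta'$ satisfy $R_i'(b)\ge(1-n^{-2})^{Tn}R_i(b)$. We can write
\[
\log\PP_{\theta'}(z,A)=\log\PP_{\theta'}(Z,A)+\sum_i\log R_i'(z_i)+\sum_{i<j}\psi_{ij}(z_i,z_j),
\]
where $\psi_{ij}$ vanishes unless $i,j\in D(z)$, and $|\psi_{ij}|\le C(\rho+\bar A_{ij}\log n)$. Therefore
\[
F_{k_0}\ge J(q,\theta')\ge\log\PP_0(Z,A)+\sum_i\log W_i-C-C\sum_{i<j}(\rho+\bar A_{ij}\log n)u_iu_j .
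\]
By \eqref{eq:mom} with $m=2$, the last sum has mean $o(n\kappa^2\log n)$. Markov's inequality and \eqref{eq:likup} finish the proof. \qed

\subsection{Proof of Proposition \ref{prop:gap0}}

Let $N_\le$ and $N_>$ count the components with at most $r$ and with more than $r$ nodes. Condition on $Z$ as above. By the spanning tree bound, the mean number of components of size $j\le n/(2k_0)$ is at most $n(Cd)^j\exp\{-jd(1-o(1)-k_0j/n)\}$. There are at most $2k_0$ larger components. Hence $\rho N_\le=o_P(1)$, and w.h.p.\ $N_>\le2k_0+ne^{-(1-\delta/2)(r+1)d}$.

The posterior $\Pi$ is supported on the labelings that are constant on each component. There it is proportional to $\exp(-\frac g2\|\mathbf n(z)\|_2^2)$, where $\mathbf n(z)$ is the vector of community sizes and $g=-T\log(1-\rho S^1_{11})=O(\rho)$. Condition on the most probable joint labeling of the $N_>$ large components. This event has posterior probability at least $k_0^{-N_>}$. Call the conditional law $\Pi'$.

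On the support of $\Pi'$, define $q_h(z)\propto e^{-g\langle h,\mathbf n(z)\rangle}$ for $h\in\mathbb R^{k_0}$. This law belongs to $\mathcal Q_r$. Brouwer's theorem gives an $h$ with $h=\EE_{q_h}\mathbf n(z)$. Now $\Pi'\propto q_h\exp(-\frac g2\|\mathbf n(z)-h\|_2^2)$, with a normalizing constant at most $1$. So
\[
\KL(q_h\|\Pi')\le\tfrac g2\EE_{q_h}\|\mathbf n(z)-h\|_2^2\le\tfrac g2r^2N_\le .
\]
Thus $\Gap_r\le\KL(q_h\|\Pi)\le N_>\log k_0+o_P(1)$. \qed

\section{Proofs of the overestimation results}\label{app:low}

\subsection{Preliminaries on models with equal degrees}

In this appendix the degrees are equal and $d\le\log n$. The vectors $v_a=(\pi_bS^t_{ab})_{t,b}$ are distinct probability vectors. Let $X_i=(X^t_{ib})_{t,b}$ count the edges from $i$ to the true community $b$ in layer $t$. We write $|\cdot|$ for the $\ell^1$ norm, and $\xi^X=\prod_{t,b}(\xi^t_b)^{X^t_b}$.

Let $V$ have bounded size, and let $X_i^\circ$ count only the edges that leave $V$. The nodes outside $V$ contribute independently. So for bounded vectors $\xi_i\ge0$,
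\begin{equation}\label{eq:gf}
\EE\Big[\prod_{i\in V}\xi_i^{X_i^\circ}\,\Big|\,(Z_i)_{i\in V},A_V\Big]=\exp\Big\{d\sum_{i\in V}(\langle v_{Z_i},\xi_i\rangle-1)\Big\}\big(1+O(d^2/n)\big).
\end{equation}

Let $N_j$ count the components that are trees on $j$ nodes with all their edges in a given layer. Formula \eqref{eq:gf} with $\xi_i=0$ gives the probability of one such tree, and of two disjoint ones. Distinct components are disjoint, so $\EE N_j(N_j-1)\sim(\EE N_j)^2$. Hence $N_j/\EE N_j\to1$ in probability if $\EE N_j\to\infty$. For positive $S$ we have $\EE N_2\asymp nde^{-2d}$. In model \eqref{eq:pp}, Cayley's formula gives
\begin{equation}\label{eq:trees}
\EE N_j\sim\frac{j^{j-2}}{j!}\,n^j(\rho/T)^{j-1}e^{-jd}.
\end{equation}

Let $(\hat q,\hat\theta)$ attain $F_{k_0}$, with $\hat\theta=(\hat\pi,\hat P)$. Relabel it so that $\sigma$ is the identity in Lemma \ref{lem:loc}. Optimality in $\theta$ gives
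\[
\hat\pi_a=\frac1n\sum_i\hat q_{ia},\qquad \hat P^t_{ab}=\frac{\sum_{i\ne j}A^t_{ij}\,\hat q(z_i=a,z_j=b)}{\sum_{i\ne j}\hat q(z_i=a,z_j=b)}.
\]
So $\hat\pi\to\pi$, and the last denominator is $n^2\hat\pi_a\hat\pi_b+O(n)$. Put $\mu_a=(\mu^t_{ab})_{t,b}=(n\hat\pi_b\hat P^t_{ab})_{t,b}$ and $\Delta_a=|\mu_a|-d$. Then w.h.p.
\begin{equation}\label{eq:delta}
\hat\pi_a\Delta_a=\frac1n\sum_i\hat q_{ia}(d_i-d)+O(d/n)=o(1).
\end{equation}
For the last equality, note that $n^{-1}\sum_{i:Z_i=a}(d_i-d)=O_P(d/\sqrt n)$. Also $\EE(d_i-d)^4=O(d^2)$, so w.h.p.\ $n^{-1}\sum_i(d_i-d)^4\le d^{5/2}$. By H\"older's inequality and Lemma \ref{lem:loc}, replacing $\mathbf 1\{Z_i=a\}$ by $\hat q_{ia}$ costs at most $(C/d)^{3/4}d^{5/8}=o(1)$.

\subsection{Proof of Proposition \ref{prop:tree}}

Let $\mathcal E(a,b)=TS^1_{ab}/k_0^2$ be the law of the labels at the two ends of an edge. Let $G$ be the minimum of $\KL(u\otimes u'\|\mathcal E)$ over laws $u,u'$ on $[k_0]$. A product law supported on the diagonal is a point mass, so $G=\log k_0>1$ when $\tau=0$. By lower semicontinuity, $G>1$ for all $\tau$ below some $\tau_0(k_0)>0$.

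Let $\mathcal T$ be the set of tree components with at most $r+1$ nodes and all their edges in layer $1$. Put $M=N_{r+1}$. By \eqref{eq:trees}, w.h.p.\ $M\asymp nd^re^{-(r+1)d}$, and in particular $d=o(M)$.

\emph{Step 1: separating the trees.} Let $\tilde q$ be the product of the marginals of $\hat q$ on each $V\in\mathcal T$ and on the set of remaining nodes. Then $\tilde q\in\mathcal Q_r$, and its entropy is at least that of $\hat q$. Only $O(n)$ pair marginals change, all for nonadjacent pairs. Since $\hat P=O(\rho)$, we get $J(\tilde q,\hat\theta)\ge F_{k_0}-O(d)$.

The prior, edge and entropy terms of a tree $V\in\mathcal T$ with $j$ nodes add up to
\[
\Phi_V=\sum_z\hat q_V(z)\log\frac{\prod_{i\in V}\hat\pi_{z_i}\prod_{ii'\text{ edge of }V}\hat P^1_{z_iz_{i'}}}{\hat q_V(z)}.
\]
Divided by $(\rho/T)^{j-1}$, the numerator converges to a Markov law on the tree with edge marginals $\mathcal E$. If $j=r+1$, some edge joins two blocks, so its ends are independent under $\hat q$. Lower semicontinuity and the data processing inequality give, uniformly in $V$,
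\begin{equation}\label{eq:phi}
\Phi_V\le(j-1)\log(\rho/T)-G\,\mathbf 1\{j=r+1\}+o(1).
\end{equation}

\emph{Step 2: the new community.} Fix a small $\lambda\in(0,1)$ and put
\[
M_j=m\frac{j^{j-2}}{j!}\lambda^{j-1}e^{-j\lambda}\quad(j\ge1),\qquad \pi_*=\frac mn,\qquad p=\frac\lambda m,
\]
where $m\asymp M$ is chosen so that $M_{r+1}=M$. The classical identities for the tree function \cite{ER} state that
\begin{equation}\label{eq:id}
\sum_{j\ge1}jM_j=m,\qquad\sum_{j\ge1}M_j=m(1-\lambda/2).
\end{equation}
Let $x_j=M_j/N_j$. Then $x_{r+1}=1$ and $x_j=o(1)$ for $j\le r$. By \eqref{eq:trees},
\begin{equation}\label{eq:x}
\log x_j=\log(\pi_*^jp^{j-1})-(j-1)\log(\rho/T)+jd-j\lambda+o(1).
\end{equation}
Define $\theta'$ by adding a label $*$, with proportions $((1-\pi_*)\hat\pi,\pi_*)$. Set $P^1_{**}=p$, and set all other new connection probabilities to zero. To define $q'$, draw from $\tilde q$, then independently relabel each whole tree $V\in\mathcal T$ as $*$ with probability $x_{|V|}$. The trees with $r+1$ nodes receive deterministic labels, so $q'\in\mathcal Q_r$.

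\emph{Step 3: the gain.} The number of relabeled nodes has mean at most $m$ and variance $O(m)$. We list the changes in $J$.
\begin{itemize}
\item The factors $1-\pi_*$ cost at most $m+o(M)$.
\item The nonedges inside the new community cost at most $pm^2/2+o(M)=\lambda m/2+o(M)$.
\item Relabeling a node $i$ deletes its old nonedge terms. By \eqref{eq:delta}, their sum is at most $-\sum_a\hat q_{ia}|\mu_a|+O(\rho)=-d+o(1)$. The terms counted twice in this way amount to $O(\rho m^2)=o(M)$.
\item Relabeling a tree $V$ with $j$ nodes replaces $\Phi_V$ by $\log(\pi_*^jp^{j-1})$.
\item The random choice for a tree with $j\le r$ nodes adds the entropy $x_j(1-\log x_j+o(1))$.
\end{itemize}
Adding these and using \eqref{eq:phi}, \eqref{eq:x} and then \eqref{eq:id}, we find
\begin{align*}
J(q',\theta')-F_{k_0}&\ge GM+\sum_{j\le r}M_j+\lambda\sum_{j\le r+1}jM_j-m-\frac{\lambda m}2-o(M)\\
&=(G-1)M-\sum_{j\ge r+2}(1+\lambda j)M_j-o(M).
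\end{align*}
For small $\lambda$, the last sum is at most $C\lambda M$, where $C$ depends only on $r$. Taking $\lambda<(G-1)/(2C)$ proves the proposition. \qed

\subsection{Nodes of large degree}

From now on $r=1$ and $S$ is positive. Put $Y^t_{ib}=\sum_jA^t_{ij}\hat q_{jb}$, so that $|Y_i|=d_i$. For a positive vector $p=(p^t_b)$ with entries $O(\rho)$, define
\begin{align}
\ell_i(p)&=\sum_{t,b}\sum_{j\ne i}\hat q_{jb}\big[A^t_{ij}\log p^t_b+(1-A^t_{ij})\log(1-p^t_b)\big]\nonumber\\
&=\langle Y_i,\log p\rangle-n\sum_{t,b}\hat\pi_bp^t_b+O(n^{-1/2}).\label{eq:ell}
\end{align}
The error is uniform because w.h.p.\ all $d_i\le\log^2n$. With $\hat P_a=(\hat P^t_{ab})_{t,b}$, optimality in $q_i$ gives the mean-field equations
\begin{equation}\label{eq:mf}
\hat q_{ia}\propto\hat\pi_ae^{\ell_i(\hat P_a)}.
\end{equation}
Let $u_i=1-\hat q_{iZ_i}$. The next lemma says that nodes of degree about $\lambda d$ are classified with an error exponent proportional to $\lambda$. Its proof uses a sparsity argument in the style of \cite{AK}.

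\begin{lemma}\label{lem:high}
There is $c_0>0$ such that, for every fixed $\lambda\ge1$, w.h.p.\ $n^{-1}\sum_iu_i\lambda^{d_i}e^{-(\lambda-1)d}\le e^{-c_0\lambda d}$.
\end{lemma}

\begin{proof}
We have $\mu_a=d(v_a+o(1))$, and $\KL(v_a\|v_b)>0$ for $a\neq b$. By \eqref{eq:ell} and \eqref{eq:mf}, there are therefore $\delta,c_1>0$ such that w.h.p., for all $i$,
\begin{equation}\label{eq:rule}
d_i\ge d/2\ \text{ and }\ |Y_i-d_iv_{Z_i}|\le7\delta d_i\quad\Longrightarrow\quad u_i\le e^{-c_1d_i}.
\end{equation}
Let $B_0$ be the set of nodes with $d_i<d/2$ or $|X_i-d_iv_{Z_i}|>\delta d_i$. Let $B=\{i\notin B_0:u_i>\delta\}$. Let $B_1$ and $B_2$ be the sets of nodes with at least $\delta d/2$ edges to $B_0$ and to $B$, respectively. For $i\notin B_0\cup B_1\cup B_2$ we have $|Y_i-X_i|\le2\sum_j\bar A_{ij}u_j\le6\delta d_i$, so \eqref{eq:rule} applies. In particular $B\subset B_1\cup B_2$.

\emph{The set $B_2$.} Lemma \ref{lem:loc} gives $|B|\le Cn/d$. If $|B|=m$ and $|B_2|>m/2$, then some set of $2m$ nodes spans at least $\delta dm/8$ edges. This has probability at most
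\[
\sum_{1\le m\le Cn/d}\binom n{2m}(Cm/n)^{\delta dm/8}=o(1).
\]
So w.h.p.\ $|B_2|\le|B|/2\le(|B_1|+|B_2|)/2$, that is, $|B_2|\le|B_1|$.

\emph{The set $B_0$.} Suppose that $|X_i-d_iv_a|>\delta d_i$. Then $\langle\zeta,X_i\rangle>0$ for $\zeta=\mathbf s-(\langle\mathbf s,v_a\rangle+\delta)\mathbf 1$ and some sign vector $\mathbf s$. As $\langle v_a,\zeta\rangle=-\delta$, we have $\langle v_a,e^{h\zeta}\rangle<1$ for small $h>0$. Hence there are finite sets $\Xi_a$ of positive vectors $\xi$, all with $\langle v_a,\xi\rangle<1$, such that
\[
\mathbf 1\{i\in B_0\}+e^{-c_1d_i}\le\chi_i:=2^{d/2-d_i}+\sum_{\xi\in\Xi_{Z_i}}\xi^{X_i}.
\]
By \eqref{eq:gf}, $\EE[\chi_i\lambda^{d_i}]\le Ce^{(\lambda-1)d-2c_0\lambda d}$, for some $c_0>0$ that does not depend on $\lambda\ge1$.

\emph{The set $B_1$.} Fix an integer $m$. For large $n$, each node of $B_1$ has $m$ distinct neighbours in $B_0$. Apply \eqref{eq:gf} to the node and these neighbours. The edges among them change each $\chi_j$ by a bounded factor, so $\EE|B_1|\le C_mn(de^{-2c_0d})^m$.

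Finally, the Cauchy--Schwarz inequality gives
\[
\sum_iu_i\lambda^{d_i}\le\sum_i\chi_i\lambda^{d_i}+\Big(2|B_1|\sum_i\lambda^{2d_i}\Big)^{1/2}.
\]
Since $\EE\lambda^{2d_i}\le Ce^{\lambda^2d}$, the lemma follows from Markov's inequality if $m$ is large enough in terms of $\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:leaf}}

Put $\eta=e^{-9d}$, $\lambda_0=\eta^{1/4}$ and $L=\max\{1,9/c_0\}$. Below, $\lambda$ ranges over $\{\lambda_0,L,2L\}$. By \eqref{eq:gf} with $|V|\le2$, the variable $n^{-1}\sum_{i:Z_i=a}\lambda^{d_i}e^{-(\lambda-1)d}$ has mean $\pi_a+O(d^2/n)$ and variance $O((d^2+e^{(\lambda-1)^2d})/n)$. Take $d\le c\log n$, with $c$ so small that $\eta\ge n^{-1/4}$ and this variance is $O(n^{-2/3})$. Define
\[
\phi_a(\lambda)=\frac1n\sum_i\hat q_{ia}\lambda^{d_i}e^{-(\lambda-1)d}.
\]
Chebyshev's inequality, Lemma \ref{lem:high} and \eqref{eq:delta} give, w.h.p.,
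\begin{equation}\label{eq:facts}
\sum_a\phi_a(\lambda)=1+O(\eta),\qquad\phi_a(L),\ \phi_a(2L)=\pi_a+O(\eta),\qquad\sum_a\hat\pi_a\Delta_a=O(\eta).
\end{equation}

\emph{Step 1: a test for a new community.} We use an analogue of Lindsay's gradient function for mixtures \cite{Lindsay}. Consider the vectors $p=\hat P_ae^{\zeta}$, with coordinatewise product, where $\zeta=(\log\lambda)\mathbf 1+h\mathbf e_{tb}$, $|h|\le1$, and $\mathbf e_{tb}$ is a coordinate vector. By \eqref{eq:ell} and \eqref{eq:mf},
\begin{equation}\label{eq:w}
w_i:=\frac{e^{\ell_i(p)}}{\sum_{a'}\hat\pi_{a'}e^{\ell_i(\hat P_{a'})}}=\frac{\hat q_{ia}}{\hat\pi_a}\,e^{\langle\zeta,Y_i\rangle-\langle\mu_a,e^\zeta-\mathbf 1\rangle}(1+O(\eta))\le Ce^d(2eL)^{d_i}.
\end{equation}
Add a label $*$ with proportions $((1-\pi_*)\hat\pi,\pi_*)$, where $\pi_*\le1/2$, and with $P^t_{*b}=p^t_b$ and $P^t_{**}=\rho$. Move each node $i$ to $*$ independently, with probability $x_i=\pi_*w_i/(1-\pi_*+\pi_*w_i)\le2\pi_*w_i$. By \eqref{eq:mf}, the change in $J$ is exactly
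\[
\sum_i\log(1-\pi_*+\pi_*w_i)+\sum_{i<j}x_ix_j\langle\mathbf e_*-\hat q_i,\,U_{ij}(\mathbf e_*-\hat q_j)\rangle,
\]
where $U_{ij}$ is the matrix of log-likelihoods of $(A^t_{ij})_t$ given the two labels. The vectors $\mathbf e_*-\hat q_i$ sum to zero, so we may subtract $\bar A_{ij}\log\rho$ from every entry of $U_{ij}$. The inner product is thus $O(d\bar A_{ij}+\rho)$.

Let $\bar w=n^{-1}\sum_iw_i$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the change is at least
\[
n\pi_*(\bar w-1)-C\pi_*^2d\sum_i(1+d_i)(1+w_i)^2\ge n\pi_*(\bar w-1)-n\pi_*^2e^{C_1d}.
\]
The last inequality holds w.h.p.\ for all these $p$ at once, by \eqref{eq:w}, \eqref{eq:gf} and Markov's inequality. If $\bar w\ge1+\eta$ for some $p$, the choice $\pi_*=\eta e^{-C_1d}/2$ gains $n\eta^2e^{-C_1d}/4$, which proves the proposition.

Suppose instead that $\bar w<1+\eta$ for all these $p$. Then for all $a$ and $\zeta$ as above,
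\begin{equation}\label{eq:hyp}
K_a(\zeta):=\frac1n\sum_i\hat q_{ia}e^{\langle\zeta,Y_i\rangle-\langle\mu_a,e^\zeta-\mathbf 1\rangle}\le\hat\pi_a+O(\eta).
\end{equation}
We show that this is impossible on an event of probability tending to one.

\emph{Step 2: near equality in \eqref{eq:hyp}.} Let $\Delta=\max_a|\Delta_a|$, which is $o(1)$ by \eqref{eq:delta}. Put
\[
s_a(\lambda)=\hat\pi_ae^{(\lambda-1)\Delta_a}-\phi_a(\lambda)=e^{(\lambda-1)\Delta_a}\big[\hat\pi_a-K_a((\log\lambda)\mathbf 1)\big].
\]
By \eqref{eq:hyp}, each $s_a(\lambda)$ is at least $-O(\eta)$. By \eqref{eq:facts}, $\sum_as_a(\lambda)=O(\Delta^2+\eta)$. Hence each $s_a(\lambda)$ is $O(\Delta^2+\eta)$. Subtract the cases $\lambda=2L$ and $\lambda=L$, and use \eqref{eq:facts} again:
\[
\hat\pi_ae^{(L-1)\Delta_a}(e^{L\Delta_a}-1)=O(\Delta^2+\eta).
\]
So $\Delta=O(\Delta^2+\eta)$, and therefore $\Delta=O(\eta)$. The case $\lambda=\lambda_0$ now gives $K_a((\log\lambda_0)\mathbf 1)=\hat\pi_a+O(\eta)$.

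\emph{Step 3: an identity for nodes of degree one.} For $|h|\le1$ let
\[
g(h)=e^{-(1-\lambda_0)|\mu_a|}K_a\big((\log\lambda_0)\mathbf 1+h\mathbf e_{tb}\big)=\frac1n\sum_i\hat q_{ia}\lambda_0^{d_i}\exp\big\{hY^t_{ib}-\lambda_0\mu^t_{ab}(e^h-1)\big\}.
\]
Step 2 and \eqref{eq:hyp} give $g(h)\le g(0)+O(\eta)$. Also $|g''|\le C$, because $Y^t_{ib}\le d_i$ and $\lambda_0d\to0$. Taking $h=\pm\sqrt\eta$ shows that $g'(0)=O(\sqrt\eta)=O(\lambda_0^2)$. In
\[
g'(0)=\frac1n\sum_i\hat q_{ia}\lambda_0^{d_i}(Y^t_{ib}-\lambda_0\mu^t_{ab}),
\]
the terms of degree at least two in $\lambda_0$ sum to $O(d\lambda_0^2)$. Dividing by $\lambda_0$ gives, for all $a,b,t$,
\begin{equation}\label{eq:leaf}
\frac1n\sum_{i:d_i=1}\hat q_{ia}Y^t_{ib}=\frac{\mu^t_{ab}}n\sum_{i:d_i=0}\hat q_{ia}+O(d\lambda_0).
\end{equation}

\emph{Step 4: the contradiction.} Choose $t$ and two rows $a,a'$ of $S^t$ that are not proportional. Put $\omega_{b'}=\hat P^t_{ab'}/\hat P^t_{a'b'}$, and let $b$ maximize $\omega_{b'}$. Then $\omega_b\asymp1$, and $\min_{b'}\omega_{b'}/\omega_b$ stays bounded away from $1$. Let $\Omega=\hat\pi_ae^{-\Delta_a}/(\hat\pi_{a'}e^{-\Delta_{a'}})\asymp1$.

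Call $i$ a $t$-leaf if it has exactly one edge and that edge is in layer $t$, and let $j(i)$ be its neighbour. By \eqref{eq:ell} and \eqref{eq:mf},
\[
\hat q_{ia}=\Omega\hat q_{ia'}+O(\eta)\quad\text{if }d_i=0,\qquad
\hat q_{ia}=\Omega\hat q_{ia'}\prod_{b'}\omega_{b'}^{\hat q_{j(i)b'}}+O(\eta)\quad\text{if $i$ is a $t$-leaf}.
\]
Multiply \eqref{eq:leaf} for $a'$ by $\Omega\omega_b$, and subtract \eqref{eq:leaf} for $a$. Since $\mu^t_{ab}=\omega_b\mu^t_{a'b}$, the isolated nodes cancel up to $O(d\eta)$. What remains is
\[
\frac1n\sum_{t\text{-leaves }i}\hat q_{ia'}\,\hat q_{j(i)b}\Big[1-\prod_{b'}(\omega_{b'}/\omega_b)^{\hat q_{j(i)b'}}\Big]=O(de^{-9d/4}).
\]
Every term on the left is nonnegative. If $i$ lies on an isolated edge, then $i$ and $j(i)$ both have degree one. By \eqref{eq:delta}--\eqref{eq:mf}, all their fitted label probabilities are then bounded below, and so is the term. W.h.p.\ layer $t$ has of order $nde^{-2d}$ isolated edges. The left side is therefore at least a constant times $de^{-2d}$, which is a contradiction as $d\to\infty$. \qed

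\end{document}
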